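\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Greedy Regression Trees Are Minimax Optimal\\ for Almost Every H\"older Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We analyze regression trees grown greedily with the least squares criterion of the polynomial model used in their leaves. This class contains CART and piecewise-linear regression trees. Optimal rates for such trees have so far required structural assumptions, such as sufficient impurity decrease. We show that these assumptions are generically unnecessary. After an arbitrarily small random additive perturbation of any function in an anisotropic H\"older ball, the unmodified greedy tree of suitable degree attains the exact minimax rate, with no logarithmic factor. With one gain threshold that does not depend on the smoothness, it attains this rate up to logarithms in the supremum norm for almost every H\"older function, in the sense of prevalence. In doing so it adapts to anisotropy, irrelevant features, partial linearity and spatially varying smoothness. The exceptional set cannot be removed: for an explicit polynomial in $d$ variables, every pruning of the greedy tree has rate exponent $O(d^{-2})$. Finally, we prove that splitting with the linear model can avoid a curse of dimensionality suffered by linear leaves on a CART partition.
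\end{abstract}

\section{Introduction}

Regression trees are among the most widely used predictors, and in practice they are almost always grown greedily: each node receives the split that most reduces the training error. Lefakis, Zadorozhnyi and Blanchard \cite{lzb} showed that this remains tractable when the error is that of a linear model in each child. They observed that the resulting piecewise-linear regression trees (PLRT) outperform trees split with a constant model, and they bounded the gap between training and test error. Such a bound holds for all trees of a given size, so it leaves open whether the greedy search finds a good one.

The underlying question is whether greedy trees are statistically optimal. The difficulty is that a function can vary strongly on a cell while no single split reveals this. Existing optimality results either change the algorithm or exclude the difficulty by assumption.

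We answer the question for H\"older classes and leaves of any degree $r$. In the isotropic case, with smoothness $s$ in dimension $d$, the results are as follows.
\begin{enumerate}
\item Let $s<r+1$. Perturb an arbitrary $s$-smooth function by a small random sum of univariate $s$-smooth functions. The greedy tree then has squared error $O(n^{-2s/(2s+d)})$ at every point. No estimator has a better integrated risk in this model (Theorem~\ref{thm:smoothed}).
\item Let $s\le r+1$. For almost every $s$-smooth function, the greedy tree attains this rate up to logarithms, uniformly on the cube and without knowing $s$ (Theorems~\ref{thm:ae} and~\ref{thm:local}). This covers CART on almost every Lipschitz function and PLRT on almost every $C^2$ function.
\item The statement is false for ``every function'', however the tree is pruned (Proposition~\ref{prop:worst}).
\end{enumerate}
The proof combines two facts. An additive perturbation makes the longest side of every box visible to the criterion, whatever interactions the function has. Smoothness, in turn, makes every split that produces a thin child unprofitable. The greedy rule therefore keeps its cells in the optimal shape, although it never looks at their shape.

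\section{Related work}

CART is due to Breiman et al.\ \cite{cart}. Quinlan's M5 \cite{m5} fits linear leaves on a partition built for constant ones, while Karali\v{c} \cite{karalic} proposed to use the linear model when splitting. Efficient versions of the latter idea are given in \cite{lzb} and, with lookahead, in \cite{clari}. For additive regression functions, consistency was proved for CART in \cite{sbv,kt} and for the linear model tree PILOT in \cite{pilot}.

Polynomial rates for CART follow from the sufficient impurity decrease (SID) condition, which requires the best split of every cell to remove a fixed fraction of its variance \cite{chi,mw}. The exponent obtained there depends on that fraction. The closest work to ours is that of Xu, Cai and Tan \cite{xct}. They show that CART with a gain threshold attains locally adaptive pointwise rates, up to logarithms, for H\"older exponents at most one. They assume SID and, in several dimensions, further structural conditions. Like them, we compare square roots of gains and follow the path to a query point. The observation that a large gain keeps a cut away from the edge of its cell appears in \cite{klus,xct}. Our contribution is to derive the structure that the algorithm needs, for all leaf degrees, and to reach the exact rate.

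Optimal rates without structural conditions are known, at least up to logarithms, for other algorithms. Examples are globally optimized trees \cite{donoho,cg,xgt} and trees constrained to have well-shaped cells \cite{bps}. Bettinger, Portier and Saumard \cite{bps} also identify shape regularity as the key to optimality. In approximation theory, Cohen and Mirebeau \cite{cm} showed that greedy bisection of triangles produces good shapes for convex functions. Failures of CART are studied in \cite{ckt,tkb}.

Smoothed analysis originates in \cite{st}. It has been applied to greedy trees on the Boolean cube, with a perturbed product distribution \cite{bdm,blqt}. Prevalence was introduced in \cite{chris,hsy}. We borrow from \cite{fj} the use of random multiscale series to establish it, and generic lower bounds in estimation appear in \cite{fraysse}.

Section~\ref{sec:setup} describes the algorithm and the function classes, and Section~\ref{sec:theory} contains the main results. Section~\ref{sec:worst} treats the worst case and the comparison with M5, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

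\section{Problem setup}\label{sec:setup}

\subsection{Regression algorithm}

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^D\times\mathbb R$, and write $\mu$ for the law of $X$. Splits may use all $D$ features, while the leaf models use the first $d\le D$. We assume throughout:
\begin{itemize}
\item $(X^1,\dots,X^d)$ has a density $p$ with $M^{-1}\le p\le M$ and $|p(y)-p(z)|\le M\|y-z\|_\infty^\gamma$, for some $\gamma\in(0,1]$. Each remaining feature is uniform and independent of this vector.
\item $Y=F(X^1,\dots,X^d)+\xi$, where $\E[e^{t\xi}\mid X]\le e^{\sigma^2t^2/2}$ for all real $t$.
\end{itemize}
A \emph{box} is a product of intervals of positive length. We identify a box in $[0,1]^d$ with its cylinder in $[0,1]^D$. A split $(j,t)$, with $t$ interior to the $j$th side, divides a box $A$ into $A^-=A\cap\{x_j\le t\}$ and $A^+=A\setminus A^-$.

Let $\cP$ be the space of polynomials of degree at most $r$ in $x_1,\dots,x_d$, and let $q=\dim\cP$. The \emph{gain} of a split is
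\[
\widehat\Delta(A;j,t)=\widehat R(A)-\widehat R(A^-)-\widehat R(A^+),\qquad
\widehat R(B)=\min_{P\in\cP}\frac1n\sum_{X_i\in B}\big(Y_i-P(X_i)\big)^2 .
\]
The tree is grown from the whole cube and predicts on each leaf $B$ with a minimizer $\widehat P_B$. We consider two standard stopping rules, with ties broken arbitrarily.
\begin{itemize}
\item \emph{Gain threshold}, $\hat f_\lambda$: use a split of largest gain if that gain exceeds $\lambda$, and stop otherwise.
\item \emph{Leaf size}, $\hat f^{(k)}$: use a split of largest gain among those leaving at least $k$ observations in each child, and stop if there is none.
\end{itemize}
For $r=0$ this is CART, which does not need to know which features come first. For $r=1$ it is the PLRT criterion of \cite{lzb} with the ridge term set to zero. There is no sample splitting and no constraint on the shape of cells.

\subsection{Smoothness classes and generic functions}\label{sec:classes}

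Fix $s\in\big((0,r+1]\cup\{\infty\}\big)^d$ such that $S=\{j:s_j<\infty\}$ is nonempty, and put
\[
a_j=\frac1{s_j},\qquad a=\sum_{j=1}^d a_j,\qquad \beta=\frac1{2+a},\qquad
B(x,\rho)=\{y\in[0,1]^d:|y_j-x_j|\le\rho^{a_j}\ \text{for all } j\}.
\]
The H\"older space $\cH^s$ is the Banach space with norm
\begin{equation}\label{eq:norm}
\|f\|_s=\max\Big\{\|f\|_\infty,\ \sup_{x,\ 0<\rho\le1}\ \rho^{-1}\inf_{P\in\cP}\ \sup_{B(x,\rho)}|f-P|\Big\}.
\end{equation}
For $r=0$ it consists of the functions with $|f(y)-f(z)|\le C\sum_{j\in S}|y_j-z_j|^{s_j}$. When all $s_j$ are equal, it contains the classical H\"older space by Taylor's formula. Infinite exponents describe irrelevant variables and, for $r\ge1$, partially linear models. The minimax squared error over a ball of this smoothness has order $n^{-2\beta}$ \cite{stone,hl}.

A subset of a Banach space is \emph{prevalent} if it contains a Borel set $\mathcal V$ with the following property: for some compactly supported random element $\Xi$, we have $\Prob(f+\Xi\in\mathcal V)=1$ for every $f$. One then says that \emph{almost every} element belongs to it. In finite dimensions this means full Lebesgue measure. Prevalent sets are dense, and countable intersections of them are prevalent \cite{hsy}.

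Our perturbations are built from a fixed smooth function $\varphi\ge0$, $\varphi\ne0$, supported in $(0,1)$, and independent variables $U_{j,l,i}$ uniform on $[-1,1]$:
\[
G_{j,l}(x)=2^{-ls_j}\sum_{i=0}^{2^l-1}U_{j,l,i}\,\varphi(2^lx_j-i),\qquad
G=\sum_{j\in S}\sum_{l\ge1}G_{j,l},\qquad
G^\circ=\sum_{j\in S}\sum_{l\ge1}l^{-2}G_{j,l}.
\]
Put $z=2^l\rho^{a_j}$. On $B(x,\rho)$, either zero or a Taylor polynomial approximates $G_{j,l}$ within $C\rho\min(z^{-s_j},z^{r+1-s_j})$. Hence $\|G_{j,l}\|_s\le C$, and $G^\circ$ is a continuous image in $\cH^s$ of a compact product of intervals. If all $s_j<r+1$, summing over $l$ also gives $\|G\|_s\le C$. Both perturbations are sums of univariate functions, so they leave all interactions arbitrary.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Preliminaries and aim}

Positive constants $c,C$ may change from line to line. They may depend on $d,r,s,M,\gamma,\sigma,\varphi$ and a norm bound $L$, but never on $n$, $D$, $\lambda$ or the query point. Let $\|\cdot\|_A$ be the norm of $L^2(\mu(\cdot\mid A))$ and $\Pi_A$ the corresponding projection onto $\cP$. Let $\|\cdot\|_{\infty,A}$ be the supremum norm on $A$. Rescaling $A$ to the unit cube shows that
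\begin{equation}\label{eq:equiv}
\|P\|_{\infty,A}\le C\|P\|_A\quad(P\in\cP),\qquad \|\Pi_Ag\|_{\infty,A}\le C\|g\|_{\infty,A}.
\end{equation}
For a box $A\subset[0,1]^d$ with side lengths $h_j$, define its \emph{size} $\rho(A)=\max_{j\in S}h_j^{s_j}$. Then $A\subset B(x,\rho(A))$ for $x\in A$. If $\|F\|_s\le L$, it follows that
\begin{equation}\label{eq:bias}
\mu(A)\le M\rho(A)^a,\qquad \|F-\Pi_AF\|_{\infty,A}\le C\rho(A).
\end{equation}
The population gain of a split is $\mu(A)\Gamma(A;j,t)^2$, where
\[
\Gamma(A;j,t)=\big\|\one_{A^-}\Pi_{A^-}F+\one_{A^+}\Pi_{A^+}F-\Pi_AF\big\|_A,\qquad
\Gamma(A)=\sup_{j,t}\Gamma(A;j,t).
\]
As functions of $F$, these are seminorms which vanish on $\cP$ and are bounded by $\|F\|_A$. In particular $\Gamma(A)\le L\rho(A)$. By independence, $\Gamma(A;j,t)=0$ for $j>d$. Our aim is to show that a weak converse of $\Gamma(A)\le L\rho(A)$ implies optimality, and that this converse is generic.

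We first relate the empirical gain to $\Gamma$. Put $\tau=\log(nD)/n$, and call $B$ \emph{large} if $\mu(B)\ge C_1\tau$. Let $\cQ(B)$ be the set of polynomials of degree at most $2r$ in $x_1,\dots,x_d$ that are bounded by one on $B$. With $\E_n$ denoting the sample mean, set
\[
\theta(B)=\mu(B)^{-1/2}\sup_{W\in\{1,Y\},\ Q\in\cQ(B)}\big|(\E_n-\E)[WQ\one_B]\big|
\]
for large $B$, and $\theta(B)=\sqrt\tau$ otherwise.

\begin{lemma}\label{lem:sample}
Let $|F|\le L$. There are constants $C_1,C$, depending only on $d,r,M,\sigma,L$, and an event $\cE$ of probability at least $1-n^{-2}$ on which the following hold for all boxes $A\subset[0,1]^d$, all splits with $j\le D$, and $B\in\{A,A^-,A^+\}$.
\begin{enumerate}
\item[(i)] $\theta(B)\le C\sqrt\tau$. A large $B$ holds between $n\mu(B)/2$ and $2n\mu(B)$ observations, and any other $B$ holds at most $Cn\tau$.
\item[(ii)] With $\Theta=C(\theta(A)+\theta(A^-)+\theta(A^+))$,
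\[
\tfrac12\sqrt{\mu(A)}\,\Gamma(A;j,t)-\Theta\ \le\ \widehat\Delta(A;j,t)^{1/2}\ \le\ 2\sqrt{\mu(A)}\,\Gamma(A;j,t)+\Theta .
\]
\item[(iii)] If $B$ is large, then $\|\widehat P_B-\Pi_BF\|_{\infty,B}\le C\theta(B)/\sqrt{\mu(B)}$.
\end{enumerate}
\end{lemma}

\subsection{Geometry of greedy splits and a pointwise error bound}

Let $\kappa=\min\{\gamma,1/(2a)\}$ and $\nu=\kappa/4$. The residual of a local polynomial approximation is H\"older continuous on its own scale.

\begin{lemma}\label{lem:resid}
Let $\|F\|_s\le L$. For every $x$ and $\rho\in(0,1]$ there is $P\in\cP$ such that $g=F-P$ satisfies, for $y,z\in B(x,\rho)$,
\[
|g(y)|\le L\rho,\qquad |g(y)-g(z)|\le C\rho\,\delta^\kappa\quad\text{whenever } |y_j-z_j|\le\delta\rho^{a_j}\text{ for all } j.
\]
\end{lemma}

Consequently, little is gained by cutting near an edge or by cutting a side that is already short. This holds even though the features are dependent.

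\begin{lemma}\label{lem:thin}
Let $\|F\|_s\le L$ and $\rho=\rho(A)$. Consider a split with $j\le d$, and let $w$ be the shorter of the two new side lengths. Then
\[
\Gamma(A;j,t)\le C\rho\,(w/\rho^{a_j})^{\nu}.
\]
Moreover, $\mu(A)\Gamma(A;j,t)^2\le C'\|F\|_\infty^2\min\{\mu(A^-),\mu(A^+)\}$, where $C'$ depends only on $d,r,M$.
\end{lemma}

Put $\zeta=\nu\min\{1,a_1,\dots,a_d\}/(2d)$. For $v\in(0,1]$, we call $F$ \emph{$v$-visible at $(x,\eps)$} if
\begin{equation}\label{eq:vis}
\Gamma(A)\ge v\,\rho(A)\,\big(\eps/\rho(A)\big)^{\zeta}\qquad\text{for every box $A\ni x$ with }\rho(A)\ge\eps .
\end{equation}
The last factor tolerates poor splits far above the target scale $\eps$. Later splits repair the damage, which is why no logarithm is lost along the path.

\begin{proposition}\label{prop:point}
Let $\|F\|_s\le L$. There is $C_0$, depending only on $d,r,M,\sigma$ and an upper bound on $|F|$, such that the following hold on $\cE$.
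\begin{enumerate}
\item[(a)] Let $C_0\tau\le\lambda\le1$ and $\eps=\lambda^\beta$. No split of $\hat f_\lambda$ uses a feature $j>d$. Whenever $F$ is $v$-visible at $(x,\eps)$, the leaf $A$ containing $x$ satisfies
\[
\rho(A)+|\hat f_\lambda(x)-F(x)|\le Cv^{-C}\eps .
\]
\item[(b)] Let $D=d$, $n\ge C$, $k=\lceil n^{2\beta}\rceil$ and $\eps=n^{-\beta}$. If $F$ is $v$-visible at $(x,\eps)$, then
\[
|\hat f^{(k)}(x)-F(x)|\le C(Z/v)^{C}\eps ,
\]
where $Z=Z(x)\ge1$ is a random variable with $\E Z^b\le C_b$ for every $b\ge1$.
\end{enumerate}
\end{proposition}

The proof uses smoothness only through the bound $|F|\le L$ and the conclusion of Lemma~\ref{lem:resid} at the point $x$, with some $\kappa\in(0,\gamma]$.

\subsection{Perturbed functions and corresponding bounds}

The next lemma is the main probabilistic step. It is uniform over boxes, as it must be, because the boxes chosen by the tree depend on the perturbation.

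\begin{lemma}\label{lem:vis}
\begin{enumerate}
\item[(a)] Let all $s_j<r+1$, let $\|f\|_s\le L$, and let $F=f+\eta G$. For every $x$ and all $\eta,\rho,u\in(0,1]$,
\[
\Prob\big(\exists A\ni x:\ \rho/2<\rho(A)\le\rho,\ \Gamma(A)\le u\rho\big)\le Cu^{-C}\exp\big(-c(\eta/u)^{1/(r+2)}\big).
\]
\item[(b)] Let $s$ be as in Section~\ref{sec:classes}, and let $f$ be H\"older continuous with any positive exponent. Almost surely, $F=f+G^\circ$ admits $c_F>0$ such that
\begin{equation}\label{eq:generic}
\Gamma(A)\ge \frac{c_F\,\rho(A)}{\log^{2r+8}(e/\rho(A))}\qquad\text{for every box }A\subset[0,1]^d.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}[Exact rate after perturbation]\label{thm:smoothed}
Let $s\in(0,r+1)^d$ and $\eta\in(0,1]$. Take any $f$ with $\|f\|_s\le L$, draw $G$, and then draw the sample with regression function $F=f+\eta G$. Truncate the predictions at a constant upper bound for $|F|$. Then, with constants independent of $f$ and $\eta$,
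\begin{align*}
\sup_x\E\big(\hat f^{(k)}(x)-F(x)\big)^2&\le C\eta^{-C}\,n^{-2\beta}&&\text{if } D=d \text{ and } k=\lceil n^{2\beta}\rceil,\\
\sup_x\E\big(\hat f_\lambda(x)-F(x)\big)^2&\le C\eta^{-C}\,\lambda^{2\beta}&&\text{for any $D$ and } C_0\tau\le\lambda\le1.
\end{align*}
\end{theorem}

The perturbation does not make the statistical problem easier. Given data from $f$, one can draw $G$, add $\eta G(X_i)$ to the responses, estimate $F$, and subtract $\eta G$. Thus the classical lower bound $cn^{-2\beta}$ on the worst-case integrated risk under Gaussian noise also holds in the perturbed model. The first bound of the theorem matches it.

We now turn to fixed regression functions and include the exponents $r+1$ and $\infty$.

\begin{theorem}[Optimality for almost every function]\label{thm:ae}
Let $s$ be as in Section~\ref{sec:classes}.
\begin{enumerate}
\item[(a)] There is $K=K(d,r,s,\gamma)$ such that almost every $F\in\cH^s$ admits a constant $C_F$ with the following property. For all $n$, $D$ and $C_0\tau\le\lambda\le1$, with probability at least $1-n^{-2}$,
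\[
\|\hat f_\lambda-F\|_\infty\le C_F\,\lambda^{\beta}\log^K(e/\lambda).
\]
\item[(b)] Let $D=d$ and let the noise be $N(0,\sigma^2)$ with $\sigma>0$, independent of $X$. Fix a point $x$ and any estimators $\tilde f_n$. For almost every $F\in\cH^s$ there are infinitely many $n$ with
\[
\Prob\big(|\tilde f_n(x)-F(x)|>n^{-\beta}/\log^3n\big)>1/2 .
\]
\end{enumerate}
\end{theorem}

The same proof applies to the classical isotropic spaces $C^s([0,1]^d)$ with their own norms, for $0<s\le r+1$, integers included. The same tree also adapts to smoothness that varies over the cube.

\begin{theorem}[Spatial adaptation]\label{thm:local}
Let $O_1,\dots,O_m$ be disjoint relatively open subsets of $[0,1]^d$. Let $\kappa_0\in(0,1]$, and let $s^{(i)}\in[\kappa_0,r+1]^d$ have rate exponent $\beta_i$. Let $\cH$ be the space whose norm is the $\kappa_0$-H\"older norm plus, for each $i$, the supremum in \eqref{eq:norm} for $s^{(i)}$ restricted to $B(x,\rho)\subset O_i$. There is $K$ such that, for almost every $F\in\cH$, all $n,D$ and $C_0\tau\le\lambda\le1$, with probability at least $1-n^{-2}$,
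\[
\sup_{\cK}|\hat f_\lambda-F|\le C_{F,\cK}\,\lambda^{\beta_i}\log^K(e/\lambda)\qquad\text{for all $i$ and all compact }\cK\subset O_i .
\]
\end{theorem}

\subsection{Discussion of the results}

\begin{remark}
With $\lambda$ of order $\log(nD)/n$, the ambient dimension enters only through $\log D$, and the tuning does not involve $s$. For example, take $r=1$ and a partially linear model whose nonlinear part is twice differentiable in an unknown set $S$ of variables. Theorem~\ref{thm:ae} gives squared error $n^{-4/(4+|S|)}$ up to logarithms, for almost every such function.
\end{remark}

\begin{remark}
By \eqref{eq:bias} and \eqref{eq:generic}, almost every $F\in\cH^s$ satisfies
\[
\Gamma(A)^2\ge c_F\,\|F-\Pi_AF\|_A^2\big/\log^{4r+16}(e/\rho(A))
\]
on all boxes $A\subset[0,1]^d$. So SID, weakened by a logarithmic factor, is a generic property. Our results do not contain those of \cite{xct}, which allow densities that are merely bounded above and below, and apply to every function satisfying their conditions.
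\end{remark}

\begin{remark}
A generic statement does not identify which functions are good, and functions smoother than $s$ form a negligible subset of $\cH^s$. For a given function one can instead check \eqref{eq:vis} and apply Proposition~\ref{prop:point}, as we do for Proposition~\ref{prop:m5} below. We have not optimized the powers of the logarithm or of $1/\eta$.
\end{remark}

\section{Worst-case analysis and comparison with M5}\label{sec:worst}

In this section $D=d$ and $X$ is uniform. A \emph{greedy partition of degree $r$} is the partition of any tree in which every split maximizes $\widehat\Delta$ at its node and every leaf holds an observation. This covers all depth limits, gain thresholds and pruning methods, even those that know $F$.

\begin{proposition}[The exceptional set is not empty]\label{prop:worst}
Let $d\ge3$ and $s=r+1$. Let $\Lambda$ be the Legendre polynomial of degree $s$ on $[0,1]$, with $\|\Lambda\|_\infty=1$, and let
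\[
F(x)=\sum_{j\le\lfloor d/2\rfloor}x_j^{s}+\prod_{j>\lfloor d/2\rfloor}\Lambda(x_j).
\]
For large $n$, with probability at least $1-n^{-2}$, every function $g$ that is piecewise in $\cP$ on a greedy partition of degree $r$ satisfies $\|g-F\|_{L^2}^2\ge n^{-16s^2/d^2}$.
\end{proposition}

For $d\ge10s$ this is polynomially larger than the minimax rate $n^{-2s/(2s+d)}$. The same method quantifies the advantage, observed in \cite{lzb}, of splitting with the model that is used in the leaves. The competitor is the M5-type estimator which fits linear leaves on a CART partition.

\begin{proposition}[PLRT against linear leaves on CART]\label{prop:m5}
Let $F(x)=x_1^2+x_1+\dots+x_d$. For large $n$, with probability at least $1-2n^{-2}$, PLRT with $\lambda=C_0\tau$ satisfies
\[
\|\hat f_\lambda-F\|_\infty^2\le C(\log n/n)^{4/5},
\]
while every $g$ that is piecewise affine on a greedy partition of degree zero satisfies
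\[
\|g-F\|_{L^2}^2\ge c\,n^{-12/(d+2)}/\log^4n .
\]
\end{proposition}

\section{Conclusion}\label{sec:conc}

Greedy least squares trees are not minimax optimal in the worst case. They become exactly rate optimal after a small additive perturbation, and they are adaptively optimal up to logarithms for almost every H\"older function. The reason is that the splitting criterion itself controls the shape of the cells. We leave open the exact rate at the endpoint $s_j=r+1$, the case of Sobolev and Besov smoothness, and the effect of shrinking each fit towards its parent as in \cite{lzb}.

\appendix

\section{Appendix. Proofs of the main results}

\subsection{Empirical and population gains}

\begin{proof}[of Lemma~\ref{lem:sample}]
Consider boxes $B$ that restrict the first $d$ coordinates and at most one other. We construct $\cE$ so that, for all such $B$,
\begin{equation}\label{eq:bern}
\big|(\E_n-\E)[WQ\one_B]\big|\le C\big(\sqrt{\tau\mu(B)}+\tau\big),\qquad W\in\{1,Y,Y^2\},\ Q\in\cQ(B).
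\end{equation}
We have $\E[|W|^m\mid X]\le m!\,C^m$, and at most $D(n+1)^{2d+2}$ of these boxes have endpoints in $\mathbb Z/n$. Bernstein's inequality and a union bound give \eqref{eq:bern}, with probability at least $1-n^{-2}$, for these grid boxes and the monomials in coordinates rescaled to each box. Every $Q\in\cQ(B)$ has bounded coefficients in that basis. A general box is the union of a grid box, possibly empty, and a set covered by $2d+2$ grid slabs of width $1/n$. On each slab $I$ we have $(\E_n+\E)[(1+Y^2)\one_I]\le C\tau$. This proves \eqref{eq:bern}.

For $C_1$ large, (i) follows. Taking $Q$ proportional to $P^2$ and using \eqref{eq:equiv}, we also get
\begin{equation}\label{eq:gram}
\tfrac12\E[P^2\one_B]\le\E_n[P^2\one_B]\le2\E[P^2\one_B]\qquad(P\in\cP,\ B\text{ large}).
\end{equation}
Now let $P=\widehat P_B-\Pi_BF$. The empirical and population normal equations give
\[
\E_n[P^2\one_B]=\E_n[(Y-\Pi_BF)P\one_B]=(\E_n-\E)[(Y-\Pi_BF)P\one_B].
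\]
If $B$ is large, the left side is at least $c\mu(B)\|P\|_{\infty,B}^2$, and the right side is at most $C\theta(B)\sqrt{\mu(B)}\|P\|_{\infty,B}$. This proves (iii) and
\begin{equation}\label{eq:fit}
\E_n[(\widehat P_B-\Pi_BF)^2\one_B]\le C\theta(B)^2 .
\end{equation}
If $B$ is not large, \eqref{eq:fit} still holds, because $\E_n[P^2\one_B]\le\E_n[(Y-\Pi_BF)^2\one_B]\le C\tau$ by \eqref{eq:bern}.

By Pythagoras, $\widehat\Delta^{1/2}$ is the empirical norm of $\one_{A^-}\widehat P_{A^-}+\one_{A^+}\widehat P_{A^+}-\one_A\widehat P_A$. By \eqref{eq:fit}, replacing each $\widehat P_B$ by $\Pi_BF$ changes this norm by at most $C\sum_B\theta(B)$. The resulting function is a bounded element of $\cP$ on each child. On a large child, its empirical and population norms are compared by \eqref{eq:gram}. On any other child $B$, both are at most $C\sqrt\tau=C\theta(B)$. This proves (ii). \qed
\end{proof}

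\subsection{Geometry of greedy splits}

\begin{proof}[of Lemma~\ref{lem:resid}]
Let $P=P_0$ be a best uniform approximation of $F$ on $B_0=B(x,\rho)$. We may assume $0<\delta\le1$. Let $m$ be the largest integer with $\delta\le2^{-ma}$, and put $B_i=B_0\cap B(y,2^{-i}\rho)$ for $1\le i\le m$. These boxes are nested and contain $y$ and $z$. The $j$th side of $B_i$ has length at least $2^{-ia}\rho^{a_j}$.

Choose $P_i\in\cP$ with $|F-P_i|\le L2^{-i}\rho$ on $B_i$. Then $|P_i-P_{i-1}|\le3L2^{-i}\rho$ on $B_i$. By Markov's inequality for derivatives of polynomials, the values of $P_i-P_{i-1}$ at $y$ and $z$ differ by at most
\[
C2^{-i}\rho\,(\delta2^{ia})\le C2^{-i}\rho\,(\delta2^{ia})^\kappa\le C\rho\,\delta^\kappa2^{-i/2}.
\]
The values of $F-P_m$ differ by at most $2L2^{-m}\rho\le4L\rho\,\delta^{1/a}$. Summing proves the claim. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:thin}]
Take $x\in A$ and $g$ from Lemma~\ref{lem:resid}. Write $R(B)=\min_{P\in\cP}\int_B(g-P)^2d\mu$, so that
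\[
\mu(A)\Gamma(A;j,t)^2=R(A)-R(A^-)-R(A^+).
\]

\emph{Cuts near an edge.} Say that $A^-$ has the shorter side. Then $A^+$ is at least half of $A$, so the polynomial $\Pi_{A^+}g$ is bounded by $C\|g\|_{\infty,A}$ on all of $A$. Using it as a competitor in $R(A)$ gives
\[
\mu(A)\Gamma(A;j,t)^2\le\int_{A^-}(g-\Pi_{A^+}g)^2d\mu\le C\|g\|_{\infty,A}^2\,\mu(A^-).
\]
Hence $\Gamma(A;j,t)\le C\rho(w/h_j)^{1/2}$. The same argument with $F$ in place of $g$ proves the second claim of the lemma, since $\mu(A^-)\le M^2\mu(A^+)$.

\emph{Cuts of a short side.} Let $\delta=h_j/\rho^{a_j}$, so that $h_j\le\delta\le1$. Obtain $g_0$ and $p_0$ from $g$ and $p$ by freezing coordinate $j$ at $t$. On $A$ we have $|g-g_0|\le C\rho\delta^\kappa$ and $|p/p_0-1|\le M^2\delta^\kappa$.

Under the weight $p_0$, project $g_0$ on $A$ onto the elements of $\cP$ that do not involve $x_j$. Integrating out $x_j$ shows that the residual is orthogonal to all of $\cP$ on each of $A,A^-,A^+$. So $g_0$ has zero gain under $p_0$. Passing from $p_0$ to $p$ changes each of the three minimal losses by at most $C\delta^\kappa\rho^2\mu(A)$. Thus the seminorm $\Gamma(A;j,t)$ is at most $C\rho\delta^{\kappa/2}$ at $g_0$, and hence also at $g$.

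The product of $w/h_j$ and $\delta$ is $w/\rho^{a_j}$. One of them is therefore at most $(w/\rho^{a_j})^{1/2}$, which gives the first claim. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:point}(a)]
Take $C_0$ so large that $\Theta\le\sqrt\lambda/2$ in Lemma~\ref{lem:sample}. Let $A\subset[0,1]^d$ be a node with largest empirical gain $\widehat\Delta$. Then $\sqrt{\mu(A)}\Gamma(A)\le2\widehat\Delta^{1/2}+\sqrt\lambda$. If $A$ is split by $(j,t)$, then also $\sqrt{\mu(A)}\Gamma(A;j,t)\ge\widehat\Delta^{1/2}/4$. Hence
\begin{align}
\mu(A)\Gamma(A;j,t)^2&\ge\lambda/16\quad\text{and}\quad\Gamma(A;j,t)\ge\Gamma(A)/12&&\text{at internal nodes},\label{eq:int}\\
\mu(A)\Gamma(A)^2&\le9\lambda&&\text{at leaves}.\label{eq:leaf}
\end{align}
In particular $j\le d$, so by induction all nodes are boxes in $[0,1]^d$. By \eqref{eq:int} and the second claim of Lemma~\ref{lem:thin}, every node has mass at least $c\lambda$. It is therefore large when $C_0$ is large.

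Consider an internal node $A\ni x$ of size $\rho$, and recall that $\lambda=\eps^{2+a}$. From \eqref{eq:int}, \eqref{eq:bias} and $\Gamma(A)\le L\rho$ we get $\rho\ge c\eps$. If $\rho<\eps$, then \eqref{eq:int} and \eqref{eq:bias} give $\Gamma(A;j,t)\ge c\eps$. If $\rho\ge\eps$, we use \eqref{eq:int} and \eqref{eq:vis}. In both cases $\Gamma(A;j,t)\ge cv\rho(\eps/\rho)^\zeta$. By Lemma~\ref{lem:thin}, both new sides have length at least
\[
cv^{1/\nu}\rho^{a_j}(\eps/\rho)^{\zeta/\nu}\ge cv^{1/\nu}\eps^{a_j},
\]
where we used $\zeta/\nu\le a_j$.

Now let $A$ be the leaf containing $x$. Each of its sides either has length one or was created by such a split. So $\mu(A)\ge cv^{d/\nu}\eps^a$, that is,
\[
\sqrt{\lambda/\mu(A)}\le Cv^{-d/(2\nu)}\eps .
\]
If $\rho(A)\ge\eps$, then \eqref{eq:vis} and \eqref{eq:leaf} give $v(\rho(A)/\eps)^{1-\zeta}\le Cv^{-d/(2\nu)}$. Thus $\rho(A)\le Cv^{-C}\eps$ in every case. By \eqref{eq:bias} and Lemma~\ref{lem:sample}, the error at $x$ is at most $C\rho(A)+C\sqrt{\tau/\mu(A)}\le Cv^{-C}\eps$. \qed
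\end{proof}

\begin{proof}[of Proposition~\ref{prop:point}(b)]
\emph{Step 1: local noise.} For $m\ge0$ put $\rho_m=2^m\eps$ and
\[
Z_m=(n/\rho_m^a)^{1/2}\sup\big|(\E_n-\E)[WQ\one_B]\big|,
\]
where the supremum is over boxes $B\subset B(x,\rho_m)$, $W\in\{1,Y\}$ and $Q\in\cQ(B)$. These functions form a VC-subgraph class of bounded index, with envelope $\Phi=(1+|Y|)\one_{B(x,\rho_m)}$. For such a class and $b\ge2$, Theorems 2.6.7 and 2.14.1 of \cite{vw} give
\[
\E\sup_g|\sqrt n(\E_n-\E)g|^b\le C_b\,\E\big[(\E_n\Phi^2)^{b/2}\big].
\]
By Rosenthal's inequality, the right side is at most $C_b(\rho_m^{ab/2}+n^{1-b/2}\rho_m^a)$. Since $n\rho_m^a\ge1$, we obtain $\E Z_m^b\le C_b$. Hence $Z=1+\sup_m2^{-m/4}Z_m$ has bounded moments of every order.

We have $n\eps^a=\eps^{-2}\le k\le2n\eps^a$. For large $n$, Lemma~\ref{lem:sample}(i) shows that a box with at least $k$ observations is large and has mass at least $\eps^a/2$. It also shows that a box of mass at least $4\eps^a$ has at least $k$ observations. Therefore, if $\rho\ge\eps$ and $B\subset B(x,\rho)$ holds at least $k$ observations,
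\begin{equation}\label{eq:localnoise}
\theta(B)\le CZ\,\rho^{a/2}\,\eps\,(\rho/\eps)^{1/4}.
\end{equation}

\emph{Step 2: the path to $x$.} Put $w_j(\rho)=c_1v^{1/\nu}\rho^{a_j}(\eps/\rho)^{\zeta/\nu}$, which is nondecreasing in $\rho$. By Lemma~\ref{lem:thin} and \eqref{eq:vis}, we can choose $c_1\le1$ so that the following holds for boxes $A\ni x$ with $\rho(A)\ge\eps$:
\begin{equation}\label{eq:goodsplit}
\Gamma(A;j,t)\ge\Gamma(A)/16\quad\Longrightarrow\quad\text{both new sides have length at least }w_j(\rho(A)).
\end{equation}
Let $H=(C_2Z/v)^{C_2}$ with $C_2$ a large constant. Call a node $A\ni x$ \emph{regular} if $\rho(A)\ge H\eps$ and $h_j\ge w_j(\rho(A))$ for all $j$. The root is regular unless its size is below $H\eps$.

Let $A$ be regular, of size $\rho$, and put $\Sigma=\sqrt{\mu(A)}\,\Gamma(A)$. Since $\zeta(1+d/(2\nu))\le1/2$,
\[
\Sigma\ge cv^{1+d/(2\nu)}\rho^{a/2}\,\eps\,(\rho/\eps)^{1/2}.
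\]
Comparing with \eqref{eq:localnoise}, we get $\Theta\le\Sigma/16$ for every split allowed by the leaf size rule.

Take a split with $\Gamma(A;j,t)\ge\Gamma(A)/2$. By \eqref{eq:goodsplit} and $\zeta/\nu\le a_i/2$ for all $i$, its children have mass at least $cv^{d/\nu}\eps^aH^{a/2}\ge4\eps^a$. This split is therefore allowed, and it has $\widehat\Delta^{1/2}\ge3\Sigma/16$. So $A$ is not a leaf. By Lemma~\ref{lem:sample}(ii), the split actually chosen satisfies $\Gamma(A;j,t)\ge\Gamma(A)/16$. By \eqref{eq:goodsplit} and monotonicity of the $w_i$, the child containing $x$ is regular or has size below $H\eps$.

Sizes do not increase along the path. Hence the leaf containing $x$ has size below $H\eps$, and it holds at least $k$ observations. By \eqref{eq:bias}, Lemma~\ref{lem:sample}(iii) and \eqref{eq:localnoise}, the error at $x$ is at most $CH\eps+CZH^{a/2+1/4}\eps$. \qed
\end{proof}

\subsection{Proofs for perturbed and generic functions}

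\begin{proof}[of Lemma~\ref{lem:vis}]
Write $F=f+\eta\sum_{j,l}\omega_lG_{j,l}$. In case (a), $\omega_l=1$. In case (b), $\omega_l=l^{-2}$ and $\eta=1$, and constants may depend on $f$. Fix $\rho,u\in(0,1]$. Let $\mathcal A$ be the family of boxes with $\rho/2<\rho(A)\le\rho$, required in case (a) to contain $x$.

\emph{Step 1: linear statistics.} Let $\psi_A$ be the coordinatewise increasing affine map of $[0,1]^d$ onto the closure of $A$. Composition with $\psi_A$ preserves $\cP$. Define
\[
T_j(A)=\inf_{P\in\cP}\ \sup_{J}\ \Big|\int_{[0,1]^d}\one\{y_j\in J\}\,(F\circ\psi_A-P)\;(p\circ\psi_A)\,dy\Big|,
\]
where $J$ runs over subintervals of $[0,1]$. Take $P=(\Pi_AF)\circ\psi_A$ and an interval $J$ starting at zero. For the corresponding child $A^-$, the integral equals
\[
\frac1{\vol(A)}\int_{A^-}(\Pi_{A^-}F-\Pi_AF)\,d\mu ,
\]
whose modulus is at most $M\Gamma(A)$. With this $P$, all intervals therefore give at most $2M\Gamma(A)$.

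\emph{Step 2: a net of boxes.} In case (a), put $\bar\rho=\rho$ and write $F=P_0+g$ as in Lemma~\ref{lem:resid}. In case (b), put $\bar\rho=1$, $P_0=0$ and $g=F$, and decrease $\kappa$ so that $F$ is $\kappa$-H\"older. In both cases the constants are deterministic.

Suppose that the corresponding endpoints of $A,A'\in\mathcal A$ differ by at most $\delta\bar\rho^{a_i}$ in each coordinate $i$, where $\delta\le1$. Put $Q=(\Pi_Ag)\circ\psi_A$, so that $|Q|\le C\bar\rho$ and $(F-\Pi_AF)\circ\psi_A=g\circ\psi_A-Q$. Use $P=P_0\circ\psi_{A'}+Q$ in $T_j(A')$. Apart from the indicator, the integrand is $(g\circ\psi_{A'}-Q)(p\circ\psi_{A'})$, which differs from the integrand of Step 1 by at most $C\bar\rho\delta^\kappa$. Thus
\[
T_j(A')\le2M\Gamma(A)+C\bar\rho\,\delta^\kappa\qquad\text{for all }j\le d.
\]
Take $\delta=(u\rho/\bar\rho)^{1/\kappa}$ and a maximal $\delta$-separated subfamily $\mathcal N\subset\mathcal A$ for this scaled distance. It is deterministic, and
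\begin{equation}\label{eq:net}
|\mathcal N|\le C\big(\bar\rho/(u\rho)\big)^{2d/\kappa}.
\end{equation}
If some $A\in\mathcal A$ has $\Gamma(A)\le u\rho$, then some $A'\in\mathcal N$ has $T_j(A')\le Cu\rho$ for all $j\le d$.

\emph{Step 3: one box.} Fix $A'\in\mathcal N$ and a coordinate $j\in S$ whose side length $h$ satisfies $h^{s_j}>\rho/2$. Given $N\ge1$, let $l$ be the least integer with $2^lh\ge N+2$. Then $l\ge1$, $2^{-l}\ge h/(2N+4)$, and the side contains $N$ dyadic intervals of length $2^{-l}$. Call their coefficients in $G_{j,l}$ simply $U_1,\dots,U_N$, and condition on all other coefficients.

The bumps have disjoint supports. Hence the integral in $T_j(A')$ over the $i$th rescaled interval has the form $b_i(U_i-z_i(P))$, where
\[
b_i\ge c\,\eta\,\omega_l\,2^{-ls_j}\,2^{-l}/h\ge c\,\eta\,\omega_l\,\rho\,N^{-r-2}.
\]
As $P$ varies, $z(P)$ ranges over an affine subspace of $\mathbb R^N$ of dimension at most $q$, which does not depend on $U_1,\dots,U_N$.

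Choose a maximal minor of largest modulus in a basis matrix of its direction space, and let $I$ index the rows of that minor. Then $|I|\le q$. By Cramer's rule, on this subspace every other coordinate is an affine function of $(z_i)_{i\in I}$ with slopes in $[-1,1]$. Suppose that $\max_i|U_i-z_i(P)|\le1/(2q+2)$ for some $P$. Then each $U_i$ with $i\notin I$ lies in an interval of length one determined by $(U_i)_{i\in I}$. This has probability at most $2^{q-N}$. We conclude that
\begin{equation}\label{eq:smallball}
\Prob\big(T_j(A')\le c\,\eta\,\omega_l\,\rho\,N^{-r-2}\big)\le2^{q-N}.
\end{equation}

\emph{Step 4: union bounds.} For (a), combine \eqref{eq:net} and \eqref{eq:smallball} with $N=\lfloor c(\eta/u)^{1/(r+2)}\rfloor$. The resulting bound is trivially true if $N=0$.

For (b), put $\ell=\log(e/\rho)$. Since $2^l\le(2N+4)(2/\rho)^{a_j}$, we have $\omega_l\ge c/(N\ell^2)$. Take $u=v\ell^{-2r-8}$ with $v$ small, and $N=\lfloor cv^{-1/(r+3)}\ell^2\rfloor$. The probability that some $A\in\mathcal A$ has $\Gamma(A)\le u\rho$ is then at most
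\[
C\big(\ell^{2r+8}/(v\rho)\big)^{C}\exp\big(-cv^{-1/(r+3)}\ell^2\big).
\]
The sum of these bounds over $\rho=1,\frac12,\frac14,\dots$ tends to zero as $v\to0$. This proves \eqref{eq:generic}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:smoothed}]
Here $\zeta>0$, and $\|F\|_s\le L+C$ for every outcome of $G$. Fix $x$, take $\eps$ as in Proposition~\ref{prop:point}, and let $v\le1$ be the largest number for which \eqref{eq:vis} holds.

If $v<u$, there are a dyadic $\rho\in[\eps,1]$ and a box $A\ni x$ with $\rho/2<\rho(A)\le\rho$ and $\Gamma(A)\le u(\eps/\rho)^\zeta\rho$. For every $b\ge1$, the bound of Lemma~\ref{lem:vis}(a) is at most $C_b\eta^{-C-b}u^b$. Applying it with $u(\eps/\rho)^\zeta$ in place of $u$ gives
\[
\Prob(v<u)\le C_b\,\eta^{-C-b}u^b\sum_{\rho\ge\eps\ \mathrm{dyadic}}(\eps/\rho)^{\zeta b}\le C_b'\,\eta^{-C-b}u^b .
\]
So each moment of $1/v$ is bounded by a constant times a power of $1/\eta$, uniformly in $\eps$ and $x$. Now apply Proposition~\ref{prop:point} conditionally on $G$, square, and take expectations. By truncation, the complement of $\cE$ contributes at most $Cn^{-2}$, and bounded values of $n$ are absorbed in the constant. \qed
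\end{proof}

\begin{proof}[of Theorem~\ref{thm:ae}]
(a) Each $\Gamma(A)$ is continuous in $F$, so the functions satisfying \eqref{eq:generic} form a countable union of closed sets. This set is prevalent by Lemma~\ref{lem:resid} with $\rho=1$ and Lemma~\ref{lem:vis}(b), taking $\Xi=G^\circ$. Each of its elements is $v$-visible at $(x,\eps)$ for all $x$, with $v=\min\{1,c_F\}/\log^{2r+8}(e/\eps)$. Proposition~\ref{prop:point}(a) gives the claim.

(b) Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For $n=2^m$ put $\eps_m=n^{-\beta}$ and
\[
g_m(y)=\eps_m\prod_{j\in S}\chi\big((y_j-x_j)/\eps_m^{a_j}\big).
\]
Then $\|g_m\|_s\le C$: in \eqref{eq:norm}, use $P=0$ if $\rho\ge\eps_m$ and a Taylor polynomial otherwise. Also $n\int g_m^2d\mu\le C$. Let $\Xi=\sum_mm^{-2}V_mg_m$, with independent $V_m$ uniform on $[-1,1]$, and let $F=f+\Xi$ for an arbitrary $f\in\cH^s$.

Fix all coefficients except $V_m$. Let $\Prob_t$ be the law of the sample of size $2^m$ when $V_m=t$, and let $\Omega_t$ be the event $|\tilde f_n(x)-F(x)|\le\eps_m/\log^3n$ for that value. The Gaussian likelihood satisfies
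\[
\E_0(d\Prob_t/d\Prob_0)^2\le\big(\E e^{g_m(X)^2/\sigma^2}\big)^n\le C,
\]
so $\Prob_t(\Omega_t)\le C\,\Prob_0(\Omega_t)^{1/2}$. A given sample belongs to $\Omega_t$ only for $t$ in an interval of length $C/m$. Hence the average of $\Prob_t(\Omega_t)$ over $t$ is at most $Cm^{-1/2}$. By Markov's inequality, the chance over $\Xi$ that the success probability at $n=2^m$ is at least $1/2$ tends to zero. Almost surely, therefore, it is below $1/2$ for infinitely many $n$. This is a Borel condition on $F$, so it is prevalent.

Both parts use only that the space embeds continuously in $\cH^s$ and that the $G_{j,l}$ and $g_m$ have bounded norms. This is also true of the classical isotropic spaces. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:local}]
First build $G^\circ$ with the exponents $(r+1,\dots,r+1)$. Its blocks $G_{j,l}$ are bounded in $\cH$. By Lemma~\ref{lem:vis}(b), for almost every $F\in\cH$ and every $\delta>0$, the quantity $\Gamma(A)$ is bounded away from zero on boxes of diameter at least $\delta$.

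Next fix $i$ and a compact set $\cK\subset O_i$, and write $s=s^{(i)}$. Choose a smooth $\chi$, compactly supported in $O_i$ and equal to one near $\cK$. Build $G^\circ$ with the exponents $s$. We claim that the blocks $\chi G_{j,l}$ are bounded in $\cH$. They have bounded $\kappa_0$-H\"older norm and vanish on the other open sets. To bound \eqref{eq:norm}, put $z=2^{ls_j}\rho$. If $z\ge1$, use $P=0$. If $z<1$, the Taylor remainder on $B(x,\rho)$ is at most
\[
C2^{-ls_j}\sum_{|\alpha|=r+1}2^{l\alpha_j}\rho^{\alpha_1a_1+\dots+\alpha_da_d}
\le C2^{-ls_j}\sum_{|\alpha|=r+1}z^{\alpha_1a_1+\dots+\alpha_da_d}\le C2^{-ls_j}z=C\rho .
\]
So we may take $\Xi=\chi G^\circ$. On boxes inside $\{\chi=1\}$ we have $f+\Xi=f+G^\circ$. Hence almost every $F$ satisfies \eqref{eq:generic} on these boxes.

For $F$ with both properties, \eqref{eq:vis} holds at all $x\in\cK$ with $v=c_{F,\cK}/\log^{2r+8}(e/\eps)$. The conclusion of Lemma~\ref{lem:resid} also holds uniformly on $\cK$, with $\kappa$ replaced by $\min\{\kappa,\kappa_0\}$. Indeed, for $\rho$ below a constant depending on $\cK$, its proof involves only boxes inside $O_i$. For larger $\rho$, take $P=0$ and use the global H\"older bound. Proposition~\ref{prop:point}(a) now gives the claim on $\cK$. Finally, exhaust each $O_i$ by countably many compact sets and intersect the prevalent sets. \qed
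\end{proof}

\subsection{Proofs for the worst-case results}

Let $\lambda=C_0\tau$ and work on $\cE$. Given a greedy partition, keep splitting its cells greedily as long as the best gain exceeds $\lambda$. A split with positive gain has observations in both children, so the refined partition has at most $n$ cells. Each of them lies in a leaf of the threshold tree, for some way of breaking ties. It suffices to prove the lower bounds for this refined partition.

\begin{proof}[of Proposition~\ref{prop:worst}]
Put $l=\lfloor d/2\rfloor\ge1$ and $m=d-l\ge2$. Write $F=F_0+F_1$, with $F_0$ the sum and $F_1$ the product. Let $A$ be a box whose last $m$ sides equal $[0,1]$. After any split, at least one of these sides is still intact. So $F_1$ is orthogonal to $\cP$ on $A$ and on both children, and $\Gamma(A;j,t)$ is the same for $F$ as for $F_0$.

Under the uniform law, the projection of $F_0$ is the sum of its univariate projections. Therefore $\Gamma(A;j,t)=0$ for $j>l$, while the midpoint split of a side $j\le l$ gives $\Gamma(A;j,t)=ch_j^s$. By \eqref{eq:int} and induction, the threshold tree never splits the last $m$ coordinates. Since $\vol(A)\le\max_{j\le l}h_j^l$, inequality \eqref{eq:leaf} shows that its leaves have volume at most $V=C\lambda^{l/(2s+l)}$.

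Thus the first $l$ sides of every refined cell have product at most $V$. Put $\vartheta=\frac12\int F_1^2$. The cells whose last $m$ sides have product at most $\vartheta/(nV)$ have total volume at most $\vartheta$. Since $|F_1|\le1$, the other cells carry at least $\vartheta$ of $\int F_1^2$.

Each of these other cells $B$ has a side $j>l$ with $h_j\ge(\vartheta/(nV))^{1/m}$. Along lines in direction $j$, the function $F$ is a polynomial of degree $r+1$ whose leading coefficient is a constant times $\prod_{i>l,\,i\ne j}\Lambda(x_i)$. Hence $\int_B(F-P)^2\ge ch_j^{2s}\int_BF_1^2$ for all $P\in\cP$. Summing over $B$ gives
\[
\|g-F\|_{L^2}^2\ge c(nV)^{-2s/m}\ge c\,n^{-4s^2/(m(2s+l))}(\log n)^{-2s/m}.
\]
The claim follows because $m(2s+l)>d^2/4$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:m5}]
We use the event $\cE$ for both degrees. For $r=1$, we have $F\in\cH^{(2,\infty,\dots,\infty)}$ and $\beta=2/5$. The midpoint split of the first side gives $\Gamma(A)\ge ch_1^2=c\rho(A)$. Proposition~\ref{prop:point}(a) with constant $v$ proves the upper bound.

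For $r=0$, we have $F\in\cH^{(1,\dots,1)}$. All partial derivatives are at least one, so the midpoint split of a longest side gives $\Gamma(A)\ge c\rho(A)$. By Proposition~\ref{prop:point}(a), all sides of all refined cells are at most $h=C\lambda^{1/(d+2)}$. The cells with $h_1\le(2nh^{d-1})^{-1}$ thus have total volume at most $1/2$. On any cell $B$, an affine function has integrated squared error at least $ch_1^4\vol(B)$. Summing over the remaining cells gives
\[
\|g-F\|_{L^2}^2\ge c(nh^{d-1})^{-4}\ge c\,n^{-12/(d+2)}/\log^4n ,
\]
as claimed. \qed
\end{proof}

\end{document}
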